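# Streaming PCA with Missing Entries: One Accurate Component Needs the Memory of All of Them

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of finding a single principal component, to accuracy $\epsilon$, from a stream of noiseless vectors spanning an $r$-dimensional subspace of $\mathbb R^p$. If the vectors are complete, one sample suffices. If entries are erased at random but completion remains possible, then $p$ samples and $\tilde O(rp)$ bits suffice. We prove that erasures and a memory limit together have a cost that neither has alone. With up to $r\cdot\mathrm{polylog}$ observed entries per vector, every algorithm that uses $rp/\mathrm{polylog}(p/\epsilon)$ bits needs more than $\epsilon^{-1/5}$ samples once $\epsilon$ is polynomially small. The bound allows unlimited computation and polylogarithmically many passes. When the rank is large, it holds even if only one percent of the entries are erased. Thus geometric convergence to one component requires, up to logarithmic factors, enough memory to store all $r$ of them. The proof is a Fourier argument carried out by induction over time scales.

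**Keywords:** PCA, erasures, streaming, memory lower bounds, matrix completion

## 1. INTRODUCTION

Principal component analysis is often run on data too large to store, and usually only a few leading components are wanted. Mitliagkas, Caramanis and Jain [18] asked how well this can be done when entries are missing and the algorithm may keep little more than its output. Their block power method converges globally, and its sample complexity grows as $1/\epsilon^2$.

That dependence persists on noiseless data, because the method treats the erasures as noise. Imputation-based methods can remove this noise and converge geometrically. To impute, however, they maintain the whole signal subspace. If the data have rank $r$ and only $k\ll r$ components are wanted, this is far more than the output.

We ask whether an algorithm can have both output-sized memory and fast convergence. Without erasures it can. We show that with erasures it cannot.

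**Contributions:** The table summarizes the picture for one component of noiseless rank-$r$ data. Here $\delta$ is the probability that an entry is observed, and $\delta p=r\,\mathrm{polylog}(p)\le 0.99p$ in the last two rows.

| Erasures | Memory (bits) | Samples for accuracy $\epsilon$ |
|---|---|---|
| No | $\tilde O(p)$ | $1$ |
| Yes | $\tilde O(rp)$ | at most $p$ |
| Yes | from $\tilde O(p)$ to $rp/\mathrm{polylog}$ | **more than $\epsilon^{-1/5}$**, at most $O(r/\delta^2\epsilon^2)$ |

- **Sample Complexity**: A polynomial dependence on $1/\epsilon$ is necessary for every memory-limited algorithm. The hard instance is an isotropic Gaussian on a uniformly random subspace. We know of no earlier memory–sample bound polynomial in $1/\epsilon$ for a noiseless, well-conditioned problem with i.i.d. data. We do not determine the optimal exponent.

- **Memory Complexity**: The memory threshold is $rp$ up to logarithmic factors, although the output has only $p$ entries. For $r$ proportional to $p$, the bound is nearly quadratic.

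- **Technique**: Memory-limited algorithms do learn in this problem, only slowly, so one cannot argue that the stream looks random to them. We show instead that in every block of the stream, only a few samples can affect the output at high precision.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\xi^i$ for the $i$th row of a matrix and $y^i$ for the $i$th entry of a vector. For a matrix with $p$ rows,
$$\|\xi\|_{\rm row}=p^{-1/2}\sum_i\|\xi^i\|\le\|\xi\|_F .$$
The sum of the absolute values of the entries of $M$ is $|M|_1$. A vector is $s$-sparse if it has at most $s$ nonzero entries. Logarithms are natural.

## 2. PROBLEM FORMULATION

**System Model.** Let $U\in\mathbb R^{p\times r}$ be a uniformly random matrix with orthonormal columns. Given $U$, the vectors $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,UU^\top)$. Each entry is observed independently with probability $\delta$. The $t$th sample consists of the observed set $\Omega_t\subseteq[p]$ and the restriction of $x_t$ to it. This is the model of [18] with Gaussian factors, equal spikes and no noise.

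An algorithm makes $w$ passes over the samples, in order, and keeps a state of $S_0$ bits between samples. Its *budget* is $S=wS_0$. Each new state is an arbitrary randomized measurable function of the pass, the time, the old state and the current sample, which is read with infinite precision. The output is an arbitrary function of the final state. Computation is free. Shared randomness can also be allowed, since it can be fixed by averaging.

**Objective and Metric.** Every unit vector in $\mathrm{span}(U)$ is a top principal component. An algorithm outputs a unit vector $q$, and it *succeeds* if
$$\|U_\perp^\top q\|\le\epsilon .\tag{1}$$
Equivalently, $q$ explains a fraction at least $1-\epsilon^2$ of the largest possible variance. Finding $k$ components is at least as hard, and so is completing any one of the $x_t$ to relative error $\epsilon/2$.

The guarantees of [18] are stated for $k=r$. Our subject is their storage requirement when $k<r$.

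## 3. RELATED WORK

### 3.1 Unbiased Covariance Estimation

The algorithm of [18] applies the block power method of [17] to Lounici's unbiased covariance estimator [16]. Gap-free guarantees for streaming PCA appear in [1] and, for updates of arbitrary rank, in [14]. Batch estimators based on second moments are analyzed in [6, 9, 26]. Zhu, Wang and Samworth [26] stress that the reweighted covariance fails to give exact recovery on noiseless data. Our theorem shows that no memory-limited algorithm can bring the error down faster than polynomially in the number of samples.

### 3.2 Imputation-based Algorithms

Geometric convergence on noiseless incomplete data is known, under suitable conditions, for GROUSE [2, 3], SNIPE [12] and primePCA [26]. Convex matrix completion gives exact and stable recovery [7, 8]. All of these, like the streaming completion method of [25], store at least a basis of the signal subspace.

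### 3.3 Memory Lower Bounds

Raz [21] proved that learning parities needs quadratic memory or exponentially many samples. The method was extended in [13], and to continuous testing problems in [20]. Communication arguments give further bounds [10, 11].

The closest results concern accuracy in noiseless Gaussian regression in dimension $d$. With subquadratic memory, Sharan, Sidford and Valiant [23] showed that $\Omega(d\log\log(1/\epsilon))$ samples are needed. A recent preprint [19] improves this to $\Omega(d\log(1/\epsilon))$, which is tight, so in that problem low memory still permits geometric convergence. Lower bounds polynomial in $1/\epsilon$ are known for convex feasibility against an adaptive oracle [5]; see also [24].

We borrow several ideas. Nesting time scales against accuracy scales appears in [5], and induction on Fourier structure along a stream appears in [15]. Overcoming a union bound over memory states by combining many rare events goes back to [21]. The filters of Lemma 9 are classical [22], and Lemma 10(i) is a standard compressed sensing argument.

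## 4. ALGORITHMS

The upper bounds in the table follow from known methods.

**Proposition 1.** *For large $p$, each of the following suffices to succeed in one pass with probability $0.99$.*

*(a) If $\delta=1$: one sample and $O(p\log(p/\epsilon))$ bits.*

*(b) For any $\delta$: $n=O(r/\delta^2\epsilon^2)$ samples and $O(p\log(np/\epsilon))$ bits.*

*(c) If $\delta p\ge r\log^9p$: $p$ samples and $O(\delta p^2\log(p/\epsilon))$ bits.*

In (a) the algorithm stores one sample. In (b) it runs one block of the method of [18]. In (c) it stores the stream and completes it.

## 5. LOWER BOUND ANALYSIS

Our main result is the following.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\epsilon\le p^{-C}$, and let $\ell$ be an integer such that*
$$\ell\ge\max\Big\{\log\frac1\epsilon,\ \frac{\delta p}{r},\ \frac1{1-\delta}\Big\},\qquad \ell^C\le r\le \frac p2 .\tag{2}$$
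*Then every algorithm with budget $S\le rp/\ell^C$ that uses $n\le\epsilon^{-1/5}$ samples succeeds with probability at most $0.01$.*

When $\delta p=r\log^9p\le0.99p$, we may take $\ell=\lceil\max\{\log(1/\epsilon),\log^9p\}\rceil$. Then $O(rp\ell^2)$ bits allow $p$ samples, whereas $rp/\ell^C$ bits force more than $\epsilon^{-1/5}$. Taking $\epsilon=\exp(-r^\gamma)$ for a small $\gamma$, with $r$ polynomial in $p$, shows that a budget of $pr^{1-O(\gamma)}$ forces $\exp(r^\gamma/5)$ samples. The theorem also holds if independent noise is added to the entries, since an algorithm could add that noise itself.

The idea of the proof is as follows. After some conditioning, the law of the final state is a trigonometric polynomial in an unknown matrix $\theta$. Accuracy $\epsilon$ requires frequencies of size $1/\epsilon$. Each sample contributes a frequency supported on its observed rows. If many samples contribute large frequencies, their sum identifies many observed positions. Few erasure patterns agree with all those positions, so averaging over patterns removes the term.

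The difficulty is that small frequencies from many other samples can add up and hide the large ones. We handle this by induction on the length of a block.

Throughout, $C$ is large, constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero uniformly as $C\to\infty$. Note that $\ell\ge C\log p$. Set
$$
\begin{gathered}
R=\ell^{100},\quad d=\lfloor r/R^2\rfloor,\quad s=\lfloor r/\ell^2\rfloor,\quad m=\min\{2\ell r,\ p-\lceil p/2\ell\rceil\},\\
\kappa=\Big\lfloor\frac{pd}{20\ell^2mR}\Big\rfloor,\quad \nu=\frac{10mR\kappa}{p},\quad X=\frac{\kappa s}{8\ell},\quad Q=e^{X/\ell^2}.
\end{gathered}\tag{3}
$$
Here $R$ is the ratio between consecutive time scales, $\kappa$ is the number of high-precision samples allowed per block, and $e^{-\Omega(X)}$ is the size of a negligible term. From (2) and (3),
$$
\begin{gathered}
\delta p\le m\le4\ell^3s,\qquad 1\le\kappa\le p/R,\qquad \frac d{4\ell^2}\le\nu\le\frac d{2\ell^2},\\
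\kappa m\le32\ell^4X,\qquad pd\le\ell^7RX,\qquad \max\{2^S,\ e^{\ell d^2},\ e^{R\kappa\ell}\}\le Q .
\end{gathered}\tag{4}
$$
By appending ignored samples, we assume that $n=R^L$ and $\epsilon^{-1/5}\le n\le R\epsilon^{-1/5}$. Then $n\le\epsilon^{-1/4}\le e^\ell$ and $L\le\ell$.

We now state the four main lemmas. All proofs are in the appendix.

### 5.1 Reduction to a Linear Model

Take the square root of the standard normal density, truncate its Fourier transform to $[-p,p]$, and normalize in $L^2$. Call the resulting real function $\psi$. The law $\lambda$ with density $\psi^2$ is within $e^{-p}$ of $\mathcal N(0,1)$ in total variation, and its characteristic function vanishes outside $[-2p,2p]$.

The *linear experiment* is generated as follows.

1. Draw a uniform $V\in\mathbb R^{p\times(r-d)}$ with orthonormal columns, and let $P=I-VV^\top$.
2. Draw $\theta,W\in\mathbb R^{p\times d}$ so that $\theta/\alpha$ and $W$ have i.i.d. entries from $\lambda$, where $\alpha^2=d/(p-r+d)$.
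3. With $\rho=\sqrt\epsilon$, round the entries of $(\theta+\rho W)^\top P(\theta+\rho W)$ to multiples of $\rho$. Call the result $\Gamma$ if it is within $0.1d$ of $dI$ in spectral norm. Otherwise set $\Gamma=dI$.
4. Draw $z_t\sim\mathcal N(0,\Gamma^{-1})$ and $\zeta_t\sim\lambda^{\otimes(r-d)}$ independently, set
$$x_t=P\theta z_t+V\zeta_t,\tag{5}$$
and erase entries as before.

Call an algorithm *trigonometric* if it ignores samples with $|\Omega_t|>m$, and its transition probabilities are trigonometric polynomials in the observed entries.

**Lemma 3.** *There is a set $\mathcal V\subset\{v\in\mathbb R^d:1/p\le\|v\|\le1\}$ of size at most $\epsilon^{-2d}$ with the following property. For every algorithm there is a trigonometric one with the same budget, such that the success probability of the former is at most*
$$\mathbb P\big(\exists v\in\mathcal V:\ \|P(\theta v-q)\|\le2\epsilon\big)+o(1),$$
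*where $q$ is the output of the latter in the linear experiment. Moreover, in that experiment, with probability $1-o(1)$,*
$$\frac{r-d}{2p}\|y\|^2\le\|V^\top y\|^2\le\frac{3(r-d)}{2p}\|y\|^2\quad\text{for all $s$-sparse }y\in\mathbb R^p,\tag{6}$$
$$\tfrac12\|c\|\le\Big\|\sum_tc_tz_t\Big\|\le2\|c\|\quad\text{for all $2\nu$-sparse }c\in\mathbb R^n.\tag{7}$$

For the rest of this section, fix $V$ and $z=(z_t)$ satisfying (6) and (7). Write $\Psi^2$ for the density of $\theta$ in step 2, where $\Psi$ is a product of rescaled copies of $\psi$. The Fourier transform of $\Psi$ is supported in $\{\|\xi\|_F\le p^2\}$. The symbol $\mathbb E_\theta$ always means integration against $\Psi^2$.

### 5.2 Frequencies and Multipliers

A *system* is a family of $2^S\times2^S$ stochastic matrices, indexed by $t\in[n]$, $\Omega\subseteq[p]$ and $h\in\mathbb R^p$, of the form
$$K_t(\Omega,h)=\sum_y\widehat K_t(\Omega,y)\,e^{\mathrm i\langle y,h\rangle}.$$
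The sum is finite, and it runs over $y\in\mathbb R^p$ such that
$$\mathrm{supp}(y)\subseteq\Omega,\qquad y=0\ \text{ if }|\Omega|>m,\qquad\|V^\top y\|\le p^2.\tag{8}$$

A trigonometric algorithm defines a system. Take the tensor product, over the passes, of its time-$t$ transition matrices on the input $(\Omega,(h+V\zeta)_\Omega)$, and average over $\zeta$. The averaging multiplies the coefficient of $y$ by the characteristic function of $\zeta$ at $V^\top y$, which gives the last condition in (8).

Let $\omega=(\Omega_1,\dots,\Omega_n)$ be the erasure pattern. A *path* $y=(y_1,\dots,y_n)$ is *compatible* with $\omega$ if each pair $(\Omega_t,y_t)$ satisfies (8). We consider only paths compatible with some pattern. For $A\subseteq[n]$, let
$$\xi_A(y)=\sum_{t\in A}Py_tz_t^\top .$$
For a function $\phi$ of paths, called a *multiplier*, define
$$K[\phi](\theta)=\mathbb E_\omega\sum_y\phi(y)\,\widehat K_1(\Omega_1,y_1)\cdots\widehat K_n(\Omega_n,y_n)\,e^{\mathrm i\langle\xi_{[n]}(y),\theta\rangle}.\tag{9}$$

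In particular, $K[1](\theta)=\prod_t\mathbb E K_t(\Omega_t,P\theta z_t)$. For the system of an algorithm, the probability of ending in a given state is a sum of entries of $K[1](\theta)$, one for each choice of the states between passes. Different final states use disjoint sets of entries.

We measure multipliers in two ways. The first is the seminorm
$$N(\phi)=\sup_{\text{systems}}\mathbb E_\theta\,|K[\phi](\theta)|_1 .$$
The second, $\|\phi\|_{\mathcal A}$, is the infimum of the total variation of complex measures $\mu$ for which
$$\phi(y)=\int\exp\Big(\mathrm i\sum_t\langle h_t(u,\Omega_t),y_t\rangle\Big)\,d\mu(u)\tag{10}$$
holds for all compatible pairs $(\omega,y)$, for some functions $h_t$. Product measures show that $\|\cdot\|_{\mathcal A}$ is submultiplicative.

Multiplying by one exponential in (10) replaces $K_t(\Omega,h)$ by $K_t(\Omega,h+h_t(u,\Omega))$, which is again a system. Hence
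$$N(\phi\phi')\le\|\phi\|_{\mathcal A}\,N(\phi').\tag{11}$$

The next lemma is where the memory limit and the randomness of the erasures meet.

**Lemma 4.** *Let $I\subseteq[n]$ be an interval, and let $J\subseteq T\subseteq I$ with $|J|=\kappa+1$ and $|T|\le R\kappa$. Let $F\ge p^4$. Suppose that $\phi$ depends only on $(y_t)_{t\in I}$, and that $\phi(y)\ne0$ implies*
$$\|\xi_{I\setminus T}(y)\|_{\rm row}\le F\qquad\text{and}\qquad\|y_t\|\ge\ell^7F/\sqrt\kappa\ \text{ for all }t\in J .$$
*Then $N(\phi)\le\|\phi\|_{\mathcal A}\,e^{-X/5}$.*

### 5.3 Induction over Time Scales

A *level-$j$ block* is an interval $\{(i-1)R^j+1,\dots,iR^j\}$. Let $a=R\ell^6$ and $b=R^2\ell^9$, and define
$$f_0=p^4,\qquad F_j=4ab\sqrt{R\kappa}\,f_j,\qquad f_{j+1}=\ell^7RF_j/\sqrt\kappa .$$
The ratio $f_{j+1}/f_j=4\ell^{22}R^{9/2}$ lies between $a$ and $R^{19/4}$. Since $F_0\le R^4p^{9/2}$ and $R^9\le\sqrt p$,
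$$F_L\le F_0\,n^{19/4}\le p^5\epsilon^{-19/20}.\tag{12}$$

Appendix A constructs two kinds of multipliers.

- The high-pass filter $H_{j,t}$ depends only on $\|y_t\|$. It equals $0$ if $\|y_t\|\le f_j$ and $1$ if $\|y_t\|\ge af_j$. It satisfies $\|H_{j,t}\|_{\mathcal A}\le2e^{2m/a}$.
- The low-pass filter $\Phi_{j,A}$ depends only on $\xi_A$. It equals $1$ if $\|\xi_A\|_{\rm row}\le F_j/b$ and $0$ if $\|\xi_A\|_{\rm row}\ge F_j$. It satisfies $\|\Phi_{j,A}\|_{\mathcal A}\le e^{2pd/b}$.

Write $H_{j,A}=\prod_{t\in A}H_{j,t}$. For $T\subseteq I$ with $|T|\le\kappa$, define
$$E_{j,I,T}=\sum_{T\subseteq A\subseteq I,\ |A|\le\kappa}(-1)^{|A\setminus T|}H_{j,A}.$$
This is a truncated inclusion–exclusion formula for the event that $T$ is the set of high-frequency samples in $I$. Exchanging the order of summation gives
$$\sum_{T\subseteq I,\ |T|\le\kappa}E_{j,I,T}=1.\tag{13}$$

**Lemma 5.** *There is an absolute constant $C_0$ such that, with $\eta_j=Q^{C_0j}e^{-X/5}$, the following hold for every $0\le j\le L$ and every level-$j$ block $I$.*

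*(A$_j$) $N(H_{j,J})\le\eta_j$ for all $J\subseteq I$ with $|J|=\kappa+1$.*

*(B$_j$) $N\big(E_{j,I,T}(1-\Phi_{j,I\setminus T})\big)\le\eta_j$ for all $T\subseteq I$ with $|T|\le\kappa$.*

In words, at most $\kappa$ samples in a block have high frequency, and all the others together contribute frequency at most $F_j$.

### 5.4 From Frequencies to Accuracy

It remains to see that $\kappa$ high-precision samples cannot locate a whole vector $P\theta v$. Let $F_*=3p^5\epsilon^{-19/20}$. Let $\Xi$ be the set of $\xi\in\mathbb R^{p\times d}$ such that
$$\Big\|\xi-\sum_{t\in T}y_tz_t^\top\Big\|_{\rm row}\le F_*$$
for some $T$ with $|T|\le\kappa$ and some $m$-sparse vectors $y_t$.

**Lemma 6.** *If $1/p\le\|v\|\le1$ and $u\sim\mathcal N(0,I_p)$, then $\mathbb P(Puv^\top/\epsilon\in\Xi)\le\epsilon^{s/30}$.*

Theorem 2 follows by writing a Gaussian bump around the output as an average of the frequencies $Puv^\top/\epsilon$. By Lemmas 5 and 6, almost all of them have negligible coefficients.

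## 6. DISCUSSION

The exponent $1/5$ comes largely from the widths of our filters. We expect that the true exponent is $2$, which would make the dependence on $\epsilon$ in [18] optimal throughout this memory range, but we have not proved this. The constant $C$ is large, so the result is asymptotic. The memory threshold is determined only when $\delta p/r$ is polylogarithmic, and fast convergence may need less memory at much higher sampling rates.

# APPENDIX

## A. PRELIMINARIES

**Theorem 7** ([4], Theorem 5.2). *Let $A\in\mathbb R^{D\times D'}$ have i.i.d. $\mathcal N(0,1/D)$ entries, or let it be $\sqrt{D'/D}$ times a uniform matrix with orthonormal rows. There is an absolute $c>0$ such that, with probability at least $1-2e^{-cD}$, we have $\frac12\|y\|^2\le\|Ay\|^2\le\frac32\|y\|^2$ for all $(cD/\log D')$-sparse $y$.*

**Theorem 8** ([7], Theorem 7, with the random orthogonal model of [8]). *Let $M\in\mathbb R^{p\times p}$ have rank $r$, with independent uniformly random left and right singular vectors. Suppose that its entries are observed at rate $\delta\ge C_1r\log^8(p)/p$, with errors of Frobenius norm at most $\Delta$, where $C_1$ is an absolute constant. With probability tending to one as $p\to\infty$, nuclear norm minimization returns $\widehat M$ with $\|\widehat M-M\|_F=O(\sqrt{p/\delta}\,\Delta)$.*

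**Lemma 9.** *For any norm on $\mathbb R^D$ and any $a\ge2$, there is a function $\chi(\xi)=\int e^{\mathrm i\langle h,\xi\rangle}d\mu(h)$ that equals $1$ when $\xi$ has norm at most $1$ and equals $0$ when $\xi$ has norm at least $a$. The measure $\mu$ has total variation at most $e^{2D/a}$. For the Euclidean norm, $\chi$ is radial.*

*Proof.* Let $B_\pm$ be the balls of radius $(a\pm1)/2$, and set $\chi=1_{B_+}*1_{B_-}/\mathrm{vol}(B_-)$. By Cauchy–Schwarz and Plancherel, the total variation of $\mu$ is at most
$$\Big(\frac{\mathrm{vol}\,B_+}{\mathrm{vol}\,B_-}\Big)^{1/2}=\Big(\frac{a+1}{a-1}\Big)^{D/2}\le e^{2D/a}.\qquad\square$$

**Construction of the filters.** For $H_{j,t}$, apply Lemma 9 to Euclidean $\mathbb R^m$. For each $\Omega$ with $|\Omega|\le m$, fix a linear isometric embedding $\iota_\Omega:\mathbb R^\Omega\to\mathbb R^m$, and let $\iota_\Omega=0$ for larger $\Omega$. Set $H_{j,t}=1-\chi(\iota_{\Omega_t}y_t/f_j)$. This depends only on $\|y_t\|$, and it has the form (10) with $h_t(u,\Omega)=\iota_\Omega^\top u/f_j$.

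For $\Phi_{j,A}$, apply Lemma 9 to $\|\cdot\|_{\rm row}$ with ratio $b$, and set $\Phi_{j,A}=\chi(b\,\xi_A/F_j)$. This has the form (10) because $\langle u,\xi_A\rangle=\sum_{t\in A}\langle Puz_t,y_t\rangle$.

**Lemma 10.** *Assume (6) and (7), and let $y$ be a path.*

*(i) If $\|y_t\|\ge p^3$, then at least $s$ entries of $y_t$ have magnitude at least $\|y_t\|/(\ell^2\sqrt m)$.*

*(ii) If $|T|\le R\kappa$, then*
$$\Big\|\xi_T-\sum_{t\in T}y_tz_t^\top\Big\|_{\rm row}\le2p^3,\qquad\Big\|\sum_{t\in T}y_tz_t^\top\Big\|_{\rm row}\le3\Big(\sum_{t\in T}\|y_t\|^2\Big)^{1/2}.$$

*Proof.* (i) Write $y_t=y'+y''$, where $y'$ holds the $s$ largest entries in magnitude. Split $y''$ into at most $2m/s$ disjoint $s$-sparse pieces. Since $\|V^\top y'\|\le p^2+\|V^\top y''\|$, (6) and (4) give
$$\|y'\|\le\sqrt2\,p^{5/2}+\sqrt{6m/s}\,\|y''\|\le\tfrac12\|y_t\|+5\ell^{3/2}\|y''\|.$$
Hence $\|y''\|\ge\|y_t\|/\ell^2$. Some entry of $y''$ therefore has magnitude at least $\|y_t\|/(\ell^2\sqrt m)$, and so do all $s$ entries of $y'$.

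(ii) The first bound follows from $\|V^\top y_t\|\le p^2$, $\|z_t\|\le2$ and $|T|\le p$.

For the second, let $n_i$ count the $t\in T$ with $y_t^i\ne0$. Then $\sum_in_i\le mR\kappa=p\nu/10$. Split these $t$ into at most $1+n_i/\nu$ groups of size at most $2\nu$. By (7), row $i$ has norm at most $2(1+n_i/\nu)^{1/2}(\sum_t(y_t^i)^2)^{1/2}$. Summing over $i$ and applying Cauchy–Schwarz gives the claim. $\square$

## B. PROOFS

**Proof of Proposition 1.** For (a), store a rounded copy of $x_1/\|x_1\|$.

For (b), let $\Sigma=UU^\top$, and let $\dot x_t$ be $x_t$ with its erased entries set to zero. Average the vectors
$$\big[\delta^{-2}\dot x_t\dot x_t^\top+(\delta^{-1}-\delta^{-2})\,\mathrm{diag}(\dot x_t\dot x_t^\top)\big]e_1 .$$
Each has mean $\Sigma e_1\in\mathrm{span}(U)$, and its expected squared norm is at most $3\delta^{-2}r\Sigma_{11}=3\delta^{-2}r\|\Sigma e_1\|^2$. Chebyshev's inequality gives relative error $\epsilon/4$ with probability $0.995$ once $n=O(r/\delta^2\epsilon^2)$. Since $\Sigma_{11}=\Omega(1/p)$ with probability $0.999$, it suffices to keep $O(\log(np/\epsilon))$ bits per entry.

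For (c), store the observed entries of $M=[x_1,\dots,x_p]$ with their positions, to precision $\epsilon/p^4$. Apply Theorem 8 and output the normalized first column of $\widehat M$. $\square$

**Proof of Lemma 3.**

*Changing the algorithm.* Consider one transition, under the law of (state, sample) in the original execution. By Lusin's theorem, its vector of transition probabilities can be approximated in $L^1$ by a continuous function of the observed entries with values in the simplex. We may make this function periodic by changing it outside a large cube. Its Fejér means are simplex-valued trigonometric polynomials that converge uniformly. Coupling the executions step by step shows that all transitions can be replaced in this way at a total cost of $o(1)$.

By Chernoff's bound and (2), $\mathbb P(|\Omega_t|>m)\le e^{-\ell r/3}+e^{-p/8\ell}$. So ignoring such samples also costs $o(1)$.

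*An exact representation.* For now, let $\theta/\alpha$, $W$ and $\zeta_t$ be standard Gaussian, and put $G=\theta^\top P\theta$. Then $U=[V,\ P\theta G^{-1/2}]$ is uniform, and (5) with $z_t\sim\mathcal N(0,G^{-1})$ is exactly the original model. Since $d\le p/R^2$, we have $\|G/d-I\|\le0.05$ with probability $1-o(1)$.

The law of the stream depends only on $UU^\top$. So, given $UU^\top$ and $q$, the vector $U^\top q$ has a uniformly random direction in $\mathbb R^r$. On success its norm is at least $\sqrt{1-\epsilon^2}$. Outside an event of probability $o(1)$, its last $d$ coordinates then form a vector $v_0$ with $\frac12\sqrt{d/r}\le\|v_0\|\le1$.

Put $v=G^{-1/2}v_0$. Then $1/p\le\|v\|\le1$ and $P\theta v=PUU^\top q$, so $\|P(\theta v-q)\|\le\epsilon$. Let $\mathcal V$ be an $\epsilon/(2\sqrt d)$-net of $\{1/p\le\|v\|\le1\}$ of size at most $(1+4\sqrt d/\epsilon)^d\le\epsilon^{-2d}$. Since $\|P\theta\|\le2\sqrt d$, moving $v$ to the net adds at most $\epsilon$ to the error.

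*Changing the experiment.* With probability $1-o(1)$ we have $\|\theta\|_F,\|W\|_F\le p$, and hence $\|\Gamma-G\|_F\le\rho p^3$. The Kullback–Leibler divergence between $\mathcal N(0,G^{-1})^{\otimes n}$ and $\mathcal N(0,\Gamma^{-1})^{\otimes n}$ is then $O(n\epsilon p^6)=o(1)$. So we may draw the $z_t$ from the latter law. Replacing the Gaussian entries of $\theta/\alpha$, $W$ and the $\zeta_t$ by draws from $\lambda$ costs at most $(nr+2pd)e^{-p}=o(1)$.

Finally, (6) and (7) follow from Theorem 7, because $s\log p\le r/\ell$, $2\nu\log n\le d/\ell$ and $\|\Gamma/d-I\|\le0.1$. $\square$

**Proof of Lemma 4.**

*Step 1: cutting the stream.* The sets $\Omega_t$ are independent, and $\phi$ depends only on $I$. Hence $K[\phi]=M\,K_I[\phi]\,M'$, where $M(\theta)$ and $M'(\theta)$ are stochastic and $K_I[\phi]$ is defined as in (9) using only the times in $I$. It follows that $|K[\phi]|_1\le2^S|K_I[\phi]|_1$.

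Each of the $4^S$ entries of $K_I[\phi]$ has the form $\mathbb E_\omega g_\omega(\theta)$. By (10), $g_\omega$ is an integral of entries of stochastic matrices, so $|g_\omega|\le\|\phi\|_{\mathcal A}$.

Say that $\omega$ *reaches* $\xi$ if some path $y$ compatible with $\omega$ has $\phi(y)\ne0$ and $\|\xi-\xi_I(y)\|_F\le p^2$. The Fourier transform of $\Psi g_\omega$ vanishes at frequencies that $\omega$ does not reach. Plancherel's theorem, with Cauchy–Schwarz in $\omega$, gives
$$\mathbb E_\theta|\mathbb E_\omega g_\omega|^2\le\|\phi\|_{\mathcal A}^2\,\sup_\xi\mathbb P(\omega\text{ reaches }\xi).$$
We will bound the supremum by $7e^{-X/2}$. This suffices, since $8^S\sqrt7\,e^{-X/4}\le e^{-X/5}$ by (4).

*Step 2: regular patterns.* Let $n_i(\omega)$ and $n_i'(\omega)$ count the samples in $T$ and in $J$, respectively, that observe row $i$. Put $\nu'=20m\kappa/p=2\nu/R$. The means of $n_i$ and $n_i'$ are at most $\nu/10$ and $\nu'/10$, and $4\log p\le\nu'\le\nu$. Call $\omega$ *regular* if
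$$\sum_in_i1\{n_i>\nu\}\le X\qquad\text{and}\qquad\sum_in_i'1\{n_i'>\nu'\}\le X .$$
We have
$$\mathbb E\exp\big(\tfrac12n_i1\{n_i>\nu\}\big)\le1+e^{-\nu/2}\,\mathbb Ee^{n_i}\le1+e^{-\nu/4}\le1+1/p,$$
and likewise for $n_i'$. The rows are independent, so Markov's inequality shows that $\omega$ is irregular with probability at most $6e^{-X/2}$.

*Step 3: a frequency identifies observed positions.* Fix $\xi$. If $\omega$ reaches $\xi$ through $y$, then Lemma 10(ii) gives
$$\Big\|\xi-\sum_{t\in T}y_tz_t^\top\Big\|_{\rm row}\le p^2+F+2p^3\le2F.\tag{14}$$

We may assume that some regular $\bar\omega$ reaches $\xi$, through a path $\bar y$. Fix both. Let $\tau=\ell^5F/\sqrt{m\kappa}$. By Lemma 10(i), for each $t\in J$ we can choose $s$ rows $i$ with $|\bar y_t^i|\ge\tau$. This gives a fixed set $\mathcal E$ of $(\kappa+1)s$ positions $(t,i)$, all observed in $\bar\omega$.

Let $\omega$ be any regular pattern that reaches $\xi$, through a path $y$. We claim that $\omega$ erases at most $4X$ positions of $\mathcal E$. There are three kinds of rows.

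- Rows with $n_i(\bar\omega)>\nu$ or $n_i'(\bar\omega)>\nu'$ contain at most $2X$ positions of $\mathcal E$ in total.
- Among the other rows, at most $X/\nu$ have $n_i(\omega)>\nu$. Each contains at most $\nu'\le\nu$ positions of $\mathcal E$, for a total of at most $X$.
- In each remaining row, the vector $(y_t^i-\bar y_t^i)_{t\in T}$ is $2\nu$-sparse. Suppose that $\omega$ erases $k_i\le\nu'$ positions of $\mathcal E$ in this row. At those positions $y_t^i=0$, so (7) gives
$$\Big\|\sum_{t\in T}(y_t^i-\bar y_t^i)z_t\Big\|\ge\frac{\tau\sqrt{k_i}}2\ge\frac{\tau k_i}{2\sqrt{\nu'}} .$$

By (14), applied to $y$ and to $\bar y$, these row norms sum to at most $4F\sqrt p$. Using (4), we obtain
$$\sum_ik_i\le\frac{8F\sqrt{p\nu'}}\tau=\frac{8\sqrt{20}\,m\kappa}{\ell^5}\le X,$$
which proves the claim.

A random pattern erases a binomial number of positions of $\mathcal E$, with mean at least $(1-\delta)\kappa s\ge8X$. By Chernoff's bound, it erases at most $4X$ of them with probability at most $e^{-X}$. Together with Step 2, this gives $\mathbb P(\omega\text{ reaches }\xi)\le7e^{-X/2}$. $\square$

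**Proof of Lemma 5.** By (4), each of $\kappa\ell$, $\kappa m/a$ and $pd/b$ is $O(X/R\ell^2)$. Consequently, each of the following is at most $Q^{O(1/R)}$:

- the number of subsets of $[n]$ of size at most $\kappa$;
- the $\mathcal A$-norm of a product of at most $\kappa+1$ high-pass filters;
- the $\mathcal A$-norm of any $E_{j,I,T}$ or $\Phi_{j,A}$.

*Base case.* Let $I=\{t\}$. Then (A$_0$) is vacuous. In (B$_0$), if $T=\{t\}$, then $\Phi_{0,\emptyset}=1$. If $T=\emptyset$, then $E_{0,I,T}=1-H_{0,t}$, and wherever this is nonzero we have $\|\xi_I\|_{\rm row}\le2af_0\le F_0/b$. In both cases the multiplier in (B$_0$) vanishes identically.

*Setup of the inductive step.* Assume (A$_j$) and (B$_j$). Let $I$ be a level-$(j+1)$ block, with level-$j$ sub-blocks $I_1,\dots,I_R$. Write $\phi\equiv\phi'$ when $N(\phi-\phi')\le Q^{O(1)}\eta_j$. By (11), this relation is preserved when we multiply by a multiplier of norm $Q^{O(1)}$, or add $Q^{O(1)}$ such relations. We perform a bounded number of these operations, which determines $C_0$.

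Let $T$ range over the subsets of $I$ such that each $T_i=T\cap I_i$ has size at most $\kappa$. Define
$$g_T=\prod_{i=1}^RE_{j,I_i,T_i}\,\Phi_{j,I_i\setminus T_i}.$$
There are $Q^{O(1)}$ such sets, and $\|g_T\|_{\mathcal A}\le Q^{O(1)}$. Removing the $R$ low-pass filters by a telescoping sum, and using (B$_j$) and (13), gives
$$\sum_Tg_T\equiv1.\tag{15}$$
By the triangle inequality, $g_T(y)\ne0$ implies $\|\xi_{I\setminus T}\|_{\rm row}\le RF_j$.

Write $H'$ for the high-pass filters of level $j+1$. We claim that
$$H'_t\,g_T\equiv0\qquad\text{for }t\in I\setminus T.\tag{16}$$
Let $t\in I_i$. Since $f_{j+1}\ge af_j$, we have $H'_tH_{j,t}=H'_t$. So in the expansion of $H'_tE_{j,I_i,T_i}$, the terms for $A$ and $A\cup\{t\}$ cancel whenever $t\notin A$ and $|A|<\kappa$. Each remaining term equals $\pm H'_tH_{j,A\cup\{t\}}$ with $|A\cup\{t\}|=\kappa+1$. These terms are negligible by (A$_j$), which proves (16).

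*Proof of (A$_{j+1}$).* Let $J\subseteq I$ with $|J|=\kappa+1$. By (15) and (16),
$$H'_J\equiv\sum_{T\supseteq J}H'_Jg_T .$$
Each summand satisfies the hypotheses of Lemma 4 with $F=RF_j$, because $\ell^7F/\sqrt\kappa=f_{j+1}$. Since $e^{-X/5}\le\eta_j$, we conclude that $H'_J\equiv0$.

*Proof of (B$_{j+1}$).* Fix $T'\subseteq I$ with $|T'|\le\kappa$. Write $E'=E_{j+1,I,T'}$ and $\Phi'=\Phi_{j+1,I\setminus T'}$. By (15), it suffices to show that $E'(1-\Phi')g_T\equiv0$ for each $T$.

If $T'\not\subseteq T$, this follows from (16). Otherwise, (16) lets us delete from $E'$ all terms with $A\not\subseteq T$. By (A$_{j+1}$), we may then add the terms with $T'\subseteq A\subseteq T$ and $|A|>\kappa$. There are at most $2^{R\kappa}$ of them, and each is a product of at most $R\kappa$ filters. Therefore
$$E'g_T\equiv\sum_{T'\subseteq A\subseteq T}(-1)^{|A\setminus T'|}H'_A\,g_T=H'_{T'}\prod_{t\in T\setminus T'}(1-H'_t)\;g_T .$$
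Wherever the right side is nonzero, $\|y_t\|\le af_{j+1}$ for all $t\in T\setminus T'$. Lemma 10(ii) then gives
$$\|\xi_{I\setminus T'}\|_{\rm row}\le RF_j+2p^3+3\sqrt{R\kappa}\,af_{j+1}\le4\sqrt{R\kappa}\,af_{j+1}=F_{j+1}/b .$$
So its product with $1-\Phi'$ vanishes identically. $\square$

**Proof of Lemma 6.** Put $u'=Pu$, and suppose that $u'v^\top/\epsilon\in\Xi$, with witnesses $T$ and $(y_t)$. Call row $i$ *light* if $y_t^i\ne0$ for at most $\nu$ values of $t\in T$. At most $\kappa m/\nu=p/10R$ rows are not light. Call row $i$ *large* if $|u'^i|\ge\tau_*$, where $\tau_*=p^{5/2}\epsilon F_*$.

For a large light row $i$, the vector $c^i=(\epsilon y_t^i/u'^i)_{t\in T}$ is $\nu$-sparse, and
$$\Big\|v-\sum_{t\in T}c_t^iz_t\Big\|\le\frac{\epsilon\sqrt p\,F_*}{\tau_*}=p^{-2}.$$
By (7), any two such vectors are within $4p^{-2}$ of each other, and each has norm at least $1/(4p)$.

If such rows exist, pick one of them, $i_0$, and an index $t$ with $|c_t^{i_0}|\ge1/(4p\sqrt\kappa)>4p^{-2}$. Then $y_t^i\ne0$ for every large light row $i$. Since $y_t$ is $m$-sparse, there are at most $m$ such rows. Hence at least $p-m-p/10R\ge s$ rows are not large.

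By (6) and $r\le p/2$, any $s$ coordinates of $u'$ have covariance at least $I/4$, so their joint density is at most $1$. A union bound over the choice of these coordinates gives probability at most
$$(2p\tau_*)^s=(6p^{17/2}\epsilon^{1/20})^s\le\epsilon^{s/30}.\qquad\square$$

**Proof of Theorem 2.** By Lemma 3, it suffices to consider a trigonometric algorithm in the linear experiment. Condition on a matrix $V$ satisfying (6).

Let $\beta_\Gamma(\theta)\in[0,1]$ be the conditional probability of the value $\Gamma$ given $\theta$, and let $\pi_\Gamma=\mathbb E_\theta\beta_\Gamma$. The matrix $\Gamma$ takes at most $(3d/\rho)^{d^2}\le e^{\ell d^2}\le Q$ values. The function $\beta_\Gamma$ is an indicator convolved with the density of $\rho W$. Hence the Fourier transform of $\Psi^2\beta_\Gamma$ is supported in $\{\|\xi\|_F\le3p^2/\sqrt\epsilon\}$.

Fix $z$ satisfying (7), and define
$$g=\sum_{|T|\le\kappa}E_{L,[n],T}\,\Phi_{L,[n]\setminus T}.$$
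By (13), (B$_L$) and $L\le\ell$,
$$N(1-g)\le Q^{O(\ell)}e^{-X/5}\le e^{-X/6}.\tag{17}$$
By (12) and Lemma 10(ii), the Fourier transform of every entry of $\Psi^2\beta_\Gamma K[g]$ vanishes outside the symmetric set $\Xi$.

Fix $v\in\mathcal V$, and let $q_\sigma$ be the output in final state $\sigma$. For $u\in\mathbb R^p$, define
$$c(\Gamma,z,u)=\mathbb E_\theta\Big[\beta_\Gamma(\theta)\sum_\sigma\mathbb P(\sigma\mid\theta,z)\,e^{\mathrm i\langle Pu,\ \theta v-q_\sigma\rangle/\epsilon}\Big].$$
We always have $|c|\le\pi_\Gamma$. The probabilities $\mathbb P(\sigma\mid\theta,z)$ are sums of disjoint sets of entries of $K[1]=K[g]+K[1-g]$. If $Puv^\top/\epsilon\notin\Xi$, then $K[g]$ contributes nothing to $c$, so (17) gives $|c|\le e^{-X/6}$. For $u\sim\mathcal N(0,I_p)$, Lemma 6 therefore yields
$$\mathbb E_u|c(\Gamma,z,u)|\le\pi_\Gamma\,\epsilon^{s/30}+e^{-X/6}.$$

For every $h\in\mathbb R^p$,
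$$1\{\|Ph\|\le2\epsilon\}\le e^2e^{-\|Ph\|^2/2\epsilon^2}=e^2\,\mathbb E_ue^{\mathrm i\langle Pu,h\rangle/\epsilon}.$$
Given $\Gamma$, the sequence $z$ is independent of $\theta$. Averaging over $z$ and summing over $\Gamma$, we obtain
$$\mathbb P\big(\|P(\theta v-q)\|\le2\epsilon\text{ and (7) holds}\ \big|\ V\big)\le e^2\big(\epsilon^{s/30}+Qe^{-X/6}\big).$$

Finally, take a union bound over the at most $\epsilon^{-2d}$ vectors $v\in\mathcal V$. Since $2d\le s/60$ and $\epsilon^{-2d}\le e^{2d\ell}\le Q$, the total is at most $e^2(\epsilon^{s/60}+Q^2e^{-X/6})=o(1)$. By Lemma 3, the success probability is $o(1)$, which is below $0.01$ once $C$ is large enough. $\square$
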